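# Too Much Exploration Brings Back Compounding Error: The Critical Noise Level in Behavior Cloning for Continuous Control

Claude

*Autonomous unpublished manuscript*

| Injected noise at level $\sigma$ | $\sigma\ll\sigma_\star$ | $\sigma\gg\sigma_\star$ |
|---|---|---|
| Uniform on the sphere | $\tilde\Theta(d/\sigma^2)$ | $\infty$ (exponential compounding) |
| Uniform on the ball | $\tilde\Theta(d/\sigma^2)$ | $\exp\Theta\big(dH\log^2(\sigma/\sigma_\star)\big)$, up to a factor $\sigma_\star^{-2}$ |
| Level redrawn for each trajectory | $O(d/\sigma^2)$ | $O\big(d\,\sigma_\star^{-2}\log^2(\sigma/\sigma_\star)\big)$ |

**Table 1.** Worst-case amplification of regression error into trajectory error. Here $d$ is the action dimension, $H$ is the expert's recovery time, and $\sigma_\star=1/(LMC^3H^{5/2})$.

## Abstract

Zhang, Pfrommer, Pan, Matni and Simchowitz (2025) proved that mixing clean demonstrations with noise-injected ones prevents exponential compounding error in continuous control. Their guarantee improves with the noise level until it reaches a ceiling. We ask whether that ceiling is real and what lies beyond it.

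We determine the critical noise level, up to universal constants, simultaneously in the stability, Lipschitz and smoothness parameters. It does not depend on the state or action dimension. Below it, error amplification is $\tilde\Theta(d/\sigma^2)$, with no dependence on the system constants. Above it, spherical noise admits exponential compounding even for affine policies, and noise uniform on a ball pays a factor exponential in the action dimension times the recovery time. At a higher level, these failures affect every learning algorithm.

We also characterize the i.i.d. noise laws of finite mean that avoid exponential compounding at every level. Finally, drawing the level at random once per trajectory makes the cost of overshooting polylogarithmic, which no fixed i.i.d. law achieves.

## 1 Introduction

A cloned policy can match an expert on demonstrations and still fail when deployed, because its own errors lead it to unfamiliar states. With continuous actions, the discrepancy can grow exponentially in the horizon (Simchowitz et al., 2025). A common remedy is to perturb the expert's executed actions and record its corrections (Laskey et al., 2017). Zhang et al. (2025) showed that one round of this, with white noise and a share of clean trajectories, suffices for smooth systems with a stable expert.

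Their bound scales as $\sigma^{-2}$ in the noise level, so they advise taking $\sigma$ as large as their smoothness condition allows. That condition involves constants a practitioner does not know, and it is only sufficient. Meanwhile, their experiments use spherical noise of radius up to $1$ on the action space $[-1,1]^6$. This raises the question we study:

> *How much noise is too much, and what does it cost to overshoot?*

**Contributions.** We identify the critical level $\sigma_\star$ through matching upper and lower bounds (Theorems 1 and 2). With the other constants fixed, the admissible level rises from order $d^{-1}H^{-6}$ to $H^{-5/2}$. The best guaranteed amplification falls from order $d^3H^{16}$ to $dH^5$. We then prove a lower bound for unrestricted learners (Theorem 3), classify i.i.d. noise laws (Theorem 4), and give a collection rule that needs no system constants (Theorem 5).

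**Surprising Takeaways.**

> **Clean data does not protect against excess noise.** Clean trajectories fix the policy's values along the expert path. Large noise probes its feedback far from that path. An instability can lie between the two.

> **The sphere and the ball are not interchangeable.** They obey the same bounds at small levels. At large levels, the outcome depends on the support of the noise near zero, which its covariance does not reveal.

## 2 Preliminaries

Consider dynamics $x_{t+1}=f(x_t,u_t)$ with $x_t\in\mathbb R^{d_x}$, $u_t\in\mathbb R^d$ and $x_1\sim D$. The expert $\pi^\star$ and the candidate $\hat\pi$ are deterministic and Markovian. Define the expert's closed loop and the residual by
$$F(x,w)=f(x,\pi^\star(x)+w),\qquad \psi=\hat\pi-\pi^\star .$$
A map is *$M$-smooth* if its Jacobian is $M$-Lipschitz in operator norm.

**Assumption 2.1 (Regularity and Stability).** Fix $C,H,L,M\ge1$ and put $\rho=e^{-1/H}$.

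1. $F$ is $(C,\rho)$-exponentially incrementally input-to-state stable (EISS). That is, any two of its trajectories satisfy
$$|x_t-x_t'|\le C\rho^{t-1}|x_1-x_1'|+C\sum_{k<t}\rho^{t-1-k}|w_k-w_k'|.$$
2. $\pi^\star$ and $\hat\pi$ are $L$-Lipschitz.
3. $F$ and $\psi$ are $M$-smooth.

This covers the setting of Zhang et al., where $f$ is $C_{\rm reg}$-smooth and both policies are $C_\pi$-smooth. Indeed, EISS gives $\|\partial_uf\|\le C$, so the chain rule allows any $M\ge(1+L)^2C_{\rm reg}+2CC_\pi$.

**Errors and Amplification.** Let $x_t(w)$ be the trajectory of $F$ from $x_1$ under perturbations $w=(w_t)$. For a noise process $w$ independent of $x_1$, set
$$\mathsf J_{\rm clean}=\mathbb E\sum_{t=1}^T|\psi(x_t(0))|^2,\qquad \mathsf J_{\rm noise}=\mathbb E\sum_{t=1}^T|\psi(x_t(w))|^2 .$$
The regression error on the even mixture, with clean action labels, is $\mathsf J_{\rm demo}=\frac12(\mathsf J_{\rm clean}+\mathsf J_{\rm noise})$. Rolling out both policies without noise from the same $x_1$ gives
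$$\mathsf J_{\rm traj}=\mathbb E\sum_{t=1}^T\min\{1,\ |\hat x_t-x^\star_t|^2+|\hat u_t-u^\star_t|^2\}.$$

**Definition 2.1.** The *amplification* $\mathsf{Amp}$ of a noise process is the least $A\in[0,\infty]$ such that
$$\mathsf J_{\rm traj}\le A\,T\,\mathsf J_{\rm demo}$$
for all $T$, $d_x$, $D$ and all instances satisfying Assumption 2.1.

Write $\mathrm{Ball}(\sigma)$ and $\mathrm{Sph}(\sigma)$ for i.i.d. noise uniform on the ball and the sphere of radius $\sigma$. The previous guarantee, which our proofs do not use, reads as follows.

**Theorem A (Zhang et al., 2025, full version of Theorem 2).** *Treat $C$, $L$ and the smoothness constants as fixed. For $\sigma$ below a constant multiple of $d^{-1}H^{-6}$, the noise $\mathrm{Ball}(\sigma)$ gives $\mathsf J_{\rm traj}\le O(dH^4\sigma^{-2})\,T\,\mathsf J_{\rm demo}$.*

**Additional Notation.** From now on, $\lesssim$ and $\gtrsim$ hide only universal constants, and $K_0$ is a sufficiently large universal constant. We write $\mathbf e$ for the first basis vector of $\mathbb R^d$, and
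$$\sigma_\star=\frac1{LMC^3H^{5/2}},\qquad \sigma_0=\frac{\sigma_\star}{1600}.$$

## 3 Noise Injection Certifies Stability up to the Critical Level

Call noise *isotropic* if $w_t=R_t\theta_t$, where the $\theta_t$ are i.i.d. uniform unit vectors independent of the amplitudes $(R_t)$. The amplitudes $R_t\ge 0$ may depend on each other arbitrarily.

**Definition 3.1 (Quiet Energy).** Let $Q_t$ be the event that $R_j\le\sigma_0e^{(t-j)/(4H)}$ for all $j<t$. The *quiet energy* is
$$\kappa=\inf_{1\le i<t}\mathbb E[R_i^2\mathbf 1_{Q_t}].$$

Fix $x_1$, and give sequences the $\ell^2$ norm. Define the *loop map* and its Jacobian by
$$\Phi(w)=\big(\psi(x_t(w))\big)_{t\le T},\qquad G(w)=\nabla\Phi(w).$$
The candidate's rollout is the expert's rollout perturbed by $\hat w_t=\psi(\hat x_t)$. Thus $\hat w=\Phi(\hat w)$. This fixed point is unique, because $\Phi_t$ depends only on $w_1,\dots,w_{t-1}$.

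**Proposition 3.1.** *If $\|G(0)\|_{\rm op}\le\frac12$ and $\|\Phi(0)\|\le\sigma_0$, then $\|\hat w\|\le4\|\Phi(0)\|$. Consequently, suppose $\gamma>0$ is such that $\mathbb E_w\|\Phi(w)\|^2<\gamma$ implies $\|G(0)\|_{\rm op}\le\frac12$ at every initial state. Then*
$$\mathsf J_{\rm traj}\le T\big(2\sigma_0^{-2}\mathsf J_{\rm clean}+\gamma^{-1}\mathsf J_{\rm noise}\big).$$

**Proposition 3.2.** *For isotropic noise with $\kappa>0$ and every initial state,*
$$\|G(0)\|_{\rm op}\le\frac14+\Big(\frac d\kappa\,\mathbb E_w\|\Phi(w)\|^2\Big)^{1/2}.$$

The proof correlates the residual with the noise to obtain an averaged Jacobian. The loss controls its Frobenius norm, while smoothness controls its bias in operator norm. Keeping the two norms separate removes the dimension from the threshold.

**Theorem 1.** *Every isotropic noise process has $\mathsf{Amp}\le32d/\kappa$. In particular, for $\sigma\le\sigma_0$, both $\mathrm{Ball}(\sigma)$ and $\mathrm{Sph}(\sigma)$ satisfy*
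$$\mathsf{Amp}\le\frac{32(d+2)}{\sigma^2}.$$
*Conversely, if $C\ge2$, both satisfy $\mathsf{Amp}\gtrsim d\sigma^{-2}/\log^2(2+\sqrt d/\sigma)$ for every $\sigma>0$.*

Proofs are in Appendix A. The form of $\sigma_\star$ has a simple interpretation. Noise displaces the state by about $\sigma C\sqrt H$, which changes the one-step Jacobians by $M\sigma C\sqrt H$. In the feedback loop, this change is multiplied by two stable responses of gain $CH$ and by the policy gain $L$. The product is $\sigma/\sigma_\star$.

## 4 Compounding Error Returns above the Critical Level

The lower bounds below assume $C\ge10$ and $LC\ge K_0$. Proofs are in Appendix B.

**Theorem 2.** *Let $\sigma\ge K_0\sigma_\star$.*

*(i) For $\mathrm{Sph}(\sigma)$, $\mathsf{Amp}=\infty$. Specifically, there is an open-loop EISS system with $\pi^\star=0$ such that, for each $T\ge8H$, some affine $\hat\pi$ satisfies Assumption 2.1 and*
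$$\mathsf J_{\rm traj}\ge(LMC^2H^2)^{-2},\qquad \mathsf J_{\rm traj}\gtrsim\frac{e^{2T/H}}{TH^2}\,\mathsf J_{\rm demo}.$$

*(ii) For $\mathrm{Ball}(\sigma)$,*
$$\exp\Big(\tfrac14dH\log^2\frac\sigma{\sigma_\star}\Big)\le\mathsf{Amp}\le\sigma_\star^{-2}\exp\Big(3dH\log^2\frac\sigma{\sigma_\star}\Big).$$
*With the other parameters fixed, $\log\mathsf{Amp}=(\frac12+o(1))\,dH\log^2\sigma$ as $\sigma\to\infty$.*

The hard system stores its recent inputs. When the stored inputs are small, a gate opens and connects the input to a coordinate on which $\hat\pi$ has the wrong gain. Clean trajectories open the gate but send nothing through it. Loud trajectories keep it shut. The learner's own small errors leave it open and pass through it.

### 4.1 At Higher Levels, No Learner Can Compensate

Theorem 2 shows that small regression error stops being a certificate. At a level larger by a factor $H$, the data can lack the necessary information altogether.

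**Theorem 3.** *Let $K=\sigma/(H\sigma_\star)\ge K_0$, $T\ge2H\log K$ and $n\ge1$. Use either $\mathrm{Sph}(\sigma)$, or $\mathrm{Ball}(\sigma)$ with $nT\le\exp(\frac14dH\log^2K)$. There is a family of pairs $(f,\pi^\star)$ with a common $D$, satisfying the conditions on $F$ and $\pi^\star$ in Assumption 2.1, with $f$ and $\pi^\star$ both $2M$-smooth, such that:*

*(i) Every learner given $n$ independent demonstrations, each clean or noised, has $\mathbb E\,\mathsf J_{\rm traj}\ge(LMC^2H)^{-2}$ on some member. The learner may observe the noise and may return a randomized, history-dependent policy.*

*(ii) One demonstration noised at any positive level at most $\sigma_0$ suffices, almost surely, to achieve $\mathsf J_{\rm traj}\lesssim2^{-T/(2H)}$ on every member.*

### 4.2 The Support near Zero Decides Which Noise Laws Are Safe

Call a law with support $S\subseteq\mathbb R^d$ *degenerate* if, near the origin, $S$ lies in a $C^{1,1}$ hypersurface through the origin. Precisely, some $h:\mathbb R^d\to\mathbb R$ with Lipschitz gradient has $h(0)=0$ and $\nabla h(0)\ne0$, and vanishes on $S\cap U$ for a neighborhood $U$ of $0$. This includes the case $0\notin S$.

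**Theorem 4.** *Let $w_t=\sigma\zeta_t$, with $\zeta_t$ i.i.d. and $\mathbb E|\zeta_1|<\infty$. If the law of $\zeta_1$ is degenerate, then for all sufficiently large $\sigma$ errors can compound exponentially in $T$, and $\mathsf{Amp}=\infty$. Otherwise, $\mathsf{Amp}<\infty$ for every $\sigma>0$.*

> **Key Findings**
> - The level $\sigma_\star$ is sharp in $L$, $M$, $C$ and $H$ at once. The best amplification available from spherical noise is $\tilde\Theta(d/\sigma_\star^2)$.
> - Finitely supported noise is unsafe at large levels. So are occasional i.i.d. spherical kicks separated by unperturbed recovery.
> - Gaussian noise has finite amplification at every level. So does uncentered noise uniform on $[0,\sigma]^d$.

## 5 Randomizing the Level Makes Overshooting Cheap

Independent noise rarely stays quiet for a whole recovery time. A level shared across the trajectory makes such stretches common.

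**Practice 1 (Random-Level Noise Injection).** Choose any nominal level $\sigma$. For each noised demonstration, draw $Y\in\{0,1,\dots\}$ with
$$\mathbb P[Y=i]=\frac1{(i+1)(i+2)}.$$
Use ball or sphere noise at level $2^{-Y}\sigma$ throughout that demonstration.

On average, half of the noised demonstrations still use the full level.

**Theorem 5.** *For every $\sigma>0$, Practice 1 satisfies*
$$\mathsf{Amp}\lesssim\frac{d\,\log^2(2+\sigma/\sigma_\star)}{\min\{\sigma,\sigma_\star\}^2}.$$
*In contrast, let $C\ge10$ and $LC\ge K_0$, and let $w_t=\sigma\zeta_t$ for any fixed i.i.d. law with $\mathbb P[\zeta_1=0]<1$. Then*
$$\liminf_{\sigma\to\infty}\frac{\log\mathsf{Amp}}{\log\sigma}\ge H\log\frac1{\mathbb P[\zeta_1=0]}.$$

Thus overshooting with i.i.d. noise costs at least a power of $\sigma$, and more than every power unless the law has an atom at zero. The proof is in Appendix C.

## 6 Related Work

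The closest work is Zhang et al. (2025). The setting, the clean/noised mixture and the aim of controlling first-order policy error come from that paper, which builds on Pfrommer et al. (2022). Their Proposition 4.1 hides a bump where noised states rarely fall, and our gate adapts this idea. Their example produces an additive error that clean data removes. Ours produces an instability that survives clean data.

Theorem 3 follows the plan of Simchowitz et al. (2025), in which unidentified feedback amplifies an unavoidable small error. Its random gains are in the spirit of the uncertainty threshold principle (Athans et al., 1977). Likelihood-based analyses (Foster et al., 2024; Cao and Xie, 2026) treat stochastic or quantized policies, and Sriraman et al. (2026) study noisy expert feedback. Here the labels are exact.

Choosing the noise level is a recognized practical problem. Laskey et al. (2017) and Oh et al. (2021) adapt it during collection. Wang and Kantor (2026) calibrate offline augmentations and report that large levels hurt in later rounds. We know of no earlier sharp threshold or overshoot rate.

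Several tools are classical. Proposition 3.1 is a local small-gain argument (Zames, 1966). The sphere-to-ball identity in Proposition 3.2 is the one used by Flaxman et al. (2005). Squared logarithms are familiar in small deviations of geometrically weighted sums (Dunker et al., 1998). Geometric ladders of noise levels are used in score-based modeling (Song and Ermon, 2019).

## 7 Discussion and Limitations

These are worst-case results, and we report no experiments. They are consistent with large noise working well on particular benchmarks. The universal constants are large and unoptimized, so $\sigma_\star$ should be read as a scaling law. The constructions for Theorems 2 and 3 use state dimension at least $dH$, and the family in Theorem 3 depends on $n$, $T$ and $\sigma$. We keep the factor $T$ of Zhang et al.

The threshold is sharp for guarantees covering every regular policy with small regression error. We do not determine whether a more elaborate learner can use levels between $\sigma_\star$ and $H\sigma_\star$.

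## A Proofs and Additional Details for Section 3

### A.1 Proof Preliminaries

We use $\rho^{-1}\le e$ and, for $a>0$,
$$\sum_{k\ge0}e^{-ak}\le1+\frac1a,\qquad\sum_{k\ge1}ke^{-ak}\le\frac1{a^2}.\tag{A.1}$$
Splitting a strictly lower block-triangular matrix $E$ into its diagonals gives
$$\|E\|_{\rm op}\le\sum_{k\ge1}\max_t\|E_{t,t-k}\|_{\rm op}.\tag{A.2}$$

EISS and Young's convolution inequality give $\|\hat x-x^\star\|\le2CH\|\hat w\|$. Also $|\hat u_t-u_t^\star|\le L|\hat x_t-x_t^\star|+|\hat w_t|$. Hence
$$\|\hat x-x^\star\|^2+\|\hat u-u^\star\|^2\le14L^2C^2H^2\|\hat w\|^2.\tag{A.3}$$

Along the trajectory driven by any $w$, write $A_j=\partial_xF(x_j,w_j)$ and $B_j=\partial_wF(x_j,w_j)$. Put $X_{t,i}=A_{t-1}\cdots A_{i+1}B_i$, so that $G_{t,i}=\nabla\psi(x_t)X_{t,i}$. Applying EISS to infinitesimal perturbations gives
$$\|A_{t-1}\cdots A_j\|\le C\rho^{t-j},\qquad\|X_{t,i}\|\le C\rho^{t-1-i}.\tag{A.4}$$

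**Lemma A.1.** *Let $k=t-i\ge1$. Suppose $|x_j(w)-x_j(w')|\le b$ for $i\le j\le t$ and $|w_j-w_j'|\le b$ for $i\le j<t$. Then*
$$\|G_{t,i}(w)-G_{t,i}(w')\|\le33LMC^2\,k\rho^k\,b.$$
*If the hypotheses hold in expectation, so does the conclusion.*

*Proof.* Let $\xi_j=|x_j(w)-x_j(w')|$ and $\Delta_j=\xi_j+|w_j-w_j'|$. Primes denote quantities along $w'$. Telescoping gives
$$X_{t,i}-X'_{t,i}=A'_{t-1}\cdots A'_{i+1}(B_i-B_i')+\sum_{j=i+1}^{t-1}A'_{t-1}\cdots A'_{j+1}(A_j-A_j')X_{j,i}.$$
By (A.4) and smoothness, its norm is at most $MC^2\rho^{k-2}\sum_{j=i}^{t-1}\Delta_j$. Since $\psi$ is $2L$-Lipschitz and $M$-smooth,
$$\|G_{t,i}(w)-G_{t,i}(w')\|\le MC\rho^{k-1}\xi_t+2LMC^2\rho^{k-2}\sum_{j=i}^{t-1}\Delta_j.$$
Both claims follow from $e+4e^2\le33$. ∎

### A.2 Proof of Proposition 3.1

Let $R=4\|\Phi(0)\|\le4\sigma_0$. If $\|w\|\le R$, then EISS and Cauchy–Schwarz allow $b=2C\sqrt H R$ in Lemma A.1, with $w'=0$. By (A.1) and (A.2),
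$$\|G(w)-G(0)\|_{\rm op}\le66R/\sigma_\star\le\tfrac14.$$
So $\Phi$ is $\frac34$-Lipschitz on the ball of radius $R$ and maps that ball into itself. Its fixed point there is $\hat w$, which proves the first claim.

For the second, call $x_1$ good if $\|\Phi(0)\|\le\sigma_0$ and $\mathbb E_w\|\Phi(w)\|^2<\gamma$. By (A.3), a good state contributes at most
$$224L^2C^2H^2\|\Phi(0)\|^2\le\sigma_0^{-2}\|\Phi(0)\|^2.$$
Any other state contributes at most $T$. By Markov's inequality, the other states have probability at most $\sigma_0^{-2}\mathsf J_{\rm clean}+\gamma^{-1}\mathsf J_{\rm noise}$. ∎

### A.3 Proof of Proposition 3.2

**Lemma A.2.** *Fix $t$ and let $\lambda_j=e^{(t-j)/(4H)}$. Suppose $w_1,\dots,w_{t-1}$ are independent and centered, with $|w_j|\le\sigma_0\lambda_j$. Then*
$$\mathbb E\|G_{t,t-k}(w)-G_{t,t-k}(0)\|\le a_k:=\frac{ke^{-k/(2H)}}{16H^2},\qquad\sum_{k\ge1}a_k\le\frac14.$$

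*Proof.* By (A.1),
$$\sum_{m\ge1}\rho^{m-1}e^{\frac m{4H}}\le3H,\qquad\sum_{m\ge1}\rho^{2(m-1)}e^{\frac m{2H}}\le4H,\qquad\sum_{m\ge1}\rho^{m-1}e^{\frac m{2H}}\le5H.$$
Put $\xi_j=|x_j(w)-x_j(0)|$. EISS and the first sum give $\xi_j\le3CH\sigma_0\lambda_j$ for $j\le t$. Taylor expansion along the clean trajectory, with all Jacobians evaluated there, gives
$$x_j(w)-x_j(0)=\sum_{i<j}X_{j,i}w_i+\sum_{i<j}A_{j-1}\cdots A_{i+1}r_i,$$
where $|r_i|\le\frac M2(\xi_i+|w_i|)^2\le8MC^2H^2\sigma_0^2\lambda_i^2$.

By independence and the second sum, the linear term has root mean square at most $2C\sqrt H\sigma_0\lambda_j$. By the third sum, the remainder is at most
$$40MC^3H^3\sigma_0^2\lambda_j^2\le\sqrt H\sigma_0\lambda_j^2.$$
Hence $\mathbb E\xi_j\le3C\sqrt H\sigma_0\lambda_j^2$. Apply Lemma A.1 with $b=3C\sqrt H\sigma_0e^{k/(2H)}$, and use $99/1600\le1/16$. The bound on $\sum a_k$ follows from (A.1). ∎

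Now put $m_{t,i}=\mathbb E[R_i^2\mathbf 1_{Q_t}]\ge\kappa$. Define a strictly lower block-triangular matrix by
$$\bar G_{t,i}=\frac d{m_{t,i}}\,\mathbb E\big[\Phi_t(w)w_i^\top\mathbf 1_{Q_t}\big].$$

*Bias.* Let $\theta$ be uniform on the unit sphere and $\omega$ uniform on the unit ball. For any $C^1$ map $h$, the divergence theorem gives
$$\mathbb E[h(R\theta)(R\theta)^\top]=\frac{R^2}d\,\mathbb E\nabla h(R\omega).$$
Let $w^{(i)}$ be $w$ with $\theta_i$ replaced by an independent $\omega$. Applying the identity conditionally on everything except $\theta_i$ yields
$$\bar G_{t,i}=\frac{\mathbb E[R_i^2\mathbf 1_{Q_t}G_{t,i}(w^{(i)})]}{m_{t,i}}.$$
Given any amplitudes in $Q_t$, the sequence $w^{(i)}$ satisfies the hypotheses of Lemma A.2. Thus $\|\bar G_{t,i}-G_{t,i}(0)\|\le a_{t-i}$, and (A.2) gives $\|\bar G-G(0)\|_{\rm op}\le\frac14$.

*Size.* For fixed $t$, the coordinates of the vectors $w_i\mathbf 1_{Q_t}$, $i<t$, are orthogonal in $L^2$. Their squared norms are $m_{t,i}/d$. Bessel's inequality gives
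$$\mathbb E|\Phi_t(w)|^2\ge\sum_{i<t}\frac{m_{t,i}}d\|\bar G_{t,i}\|_F^2.$$
Summing over $t$ gives $\|\bar G\|_{\rm op}^2\le\|\bar G\|_F^2\le(d/\kappa)\,\mathbb E\|\Phi(w)\|^2$. The triangle inequality finishes the proof. ∎

### A.4 Proof of Theorem 1

Assume $\kappa>0$. By Proposition 3.2, we may take $\gamma=\kappa/(16d)$ in Proposition 3.1. Since $\kappa\le m_{2,1}\le2\sigma_0^2$,
$$\mathsf J_{\rm traj}\le\frac{16dT}\kappa(\mathsf J_{\rm clean}+\mathsf J_{\rm noise})=\frac{32d}{\kappa}\,T\,\mathsf J_{\rm demo}.$$
For $\sigma\le\sigma_0$, every $Q_t$ has probability one. So $\kappa=\sigma^2$ for the sphere and $\kappa=\sigma^2d/(d+2)$ for the ball.

For the converse, let $\varepsilon=\sigma/\sqrt d$. Take a scalar state with $x_1=0$ and
$$f(x,u)=2\langle\mathbf e,u\rangle,\qquad \pi^\star=0,\qquad\hat\pi(x)=(x+\varepsilon)\mathbf e.$$
Then $\mathsf J_{\rm demo}\le5T\varepsilon^2$, and $\hat x_T\ge2^{T-1}\varepsilon$ for $T\ge2$. Choosing $T=1+\lceil\log_2(2+1/\varepsilon)\rceil$ gives $\mathsf J_{\rm traj}\ge1$. Hence $\mathsf{Amp}\ge1/(5T^2\varepsilon^2)$. ∎

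## B Proofs and Additional Details for Section 4

### B.1 A Gated System

Let $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$, with $\chi(1+a)=1-3a^2+2a^3$ for $a\in[0,1]$. Define $g_r(y)=\chi(|y|/r)\,y$.

This map is bounded by $2r$, is $4$-Lipschitz, and is $(18/r)$-smooth. To check this, scale to $r=1$, where
$$\nabla g_1=\chi(|y|) I+\chi'(|y|)\,yy^\top/|y|.$$
We have $|\chi'|\le\frac32$ and $|\chi''|\le6$ almost everywhere. On $1\le|y|\le2$, the matrix $yy^\top/|y|$ has norm at most $2$ and derivative of norm at most $3$.

Put $c=C/10\ge1$. Choose an integer $N\ge1$ and $\delta>0$ with $44c\delta H\le1$, and set $r=18\delta/M\le1$. The state is $x=(\tau,y,z,q)$, where $y=(\eta,v,s^1,\dots,s^N)$. Here $\tau,\eta,v,q$ are scalars and $s^k\in\mathbb R^d$. Define $F$ by
$$\begin{aligned}
&\tau^+=\rho\tau,\qquad\eta^+=\rho\eta,\qquad v^+=\rho v+c\langle\mathbf e,w\rangle,\\
&(s^1)^+=cw,\qquad(s^k)^+=\rho s^{k-1}\quad(2\le k\le N),\\
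&z^+=Zz+\delta Pg_r(y),\qquad q^+=c\,z^{\rm last},
\end{aligned}$$
where $z^{\rm last}$ is the last coordinate of $z$. The matrices, chosen later, satisfy $\|Z\|\le\rho^2$ and $\|P\|\le1$, and $P$ ignores $\eta$.

**Lemma B.1.** *$F$ is $M$-smooth and $(C,\rho)$-EISS.*

*Proof.* The only nonlinear term has smoothness constant at most $18\delta/r=M$. For two trajectories, let
$$U_t=\rho^{t-1}|\Delta x_1|+\sum_{k<t}\rho^{t-1-k}|\Delta w_k|,$$
so that $U_{t-m}\le\rho^{-m}U_t$. The $y$-block is linear, with transition norm $\rho$ and input norm $\sqrt2c$. Thus $|\Delta\tau_t|\le U_t$ and $|\Delta y_t|\le2cU_t$. Next,
$$|\Delta z_t|\le U_t+8c\delta\sum_{m\ge1}\rho^{2(m-1)-m}U_t\le(1+44c\delta H)U_t\le2U_t.$$
This gives $|\Delta q_t|\le6cU_t$. Therefore $|\Delta x_t|\le\sqrt{45}\,cU_t\le CU_t$. ∎

Initialize $\eta_1=2r\rho^{-N}$, and start $v,s,z,q$ at zero. Put
$$t_0=N+1+\lceil2H\rceil,\qquad\varsigma=\frac{2r}{c\sqrt H},\qquad p=\sup_{t>N}\mathbb P\Big[\sum_{k=1}^N\rho^{2(k-1)}|w_{t-k}|^2<H\varsigma^2\Big].$$
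Say that a rollout *exits* if $|(v_t,s_t)|>r/2$ for some $t\le T$. We use three facts.

- **(F1)** Clean trajectories keep $v,s,z,q$ at zero. An exit therefore costs at least $r^2/4$ in trajectory error.
- **(F2)** On noised trajectories, $\mathbb P[|y_t|<2r]\le p$ for every $t$. Indeed, $\eta_t\ge2r$ for $t\le N+1$. Afterwards, $|s_t|^2$ equals $c^2$ times the sum defining $p$.
- **(F3)** If $t\ge t_0$ and $|(v_t,s_t)|\le r/2$, then $g_r(y_t)=y_t$. This holds because $\eta_t\le2re^{-2}\le r/2$.

**Lemma B.2.** *For $\mathrm{Sph}(\sigma)$ with $\sigma\ge2\varsigma$ and $N\ge H$, we have $p=0$. For $\mathrm{Ball}(\sigma)$ with $K'=\sigma/\varsigma\ge e^3$ and $N=\lceil H\log K'\rceil$,*
$$p\le\exp\big(dH-\tfrac12dH\log^2K'\big).$$

*Proof.* The first claim follows from $\sum_{k=0}^{N-1}\rho^{2k}\ge\int_0^He^{-2a/H}da\ge H/4$.

For $\omega$ uniform on the unit ball, comparison with a Gaussian integral gives
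$$\mathbb Ee^{-a|\omega|^2}\le\Gamma(d/2+1)a^{-d/2}\le(d/a)^{d/2}.$$
The exponential Markov inequality now yields
$$p\le e^{dH}\prod_{k=0}^{N-1}\mathbb Ee^{-d(K'\rho^k)^2|\omega|^2}\le e^{dH}\prod_{k=0}^{N-1}(K'\rho^k)^{-d}.$$
Finally, $\sum_{k=0}^{N-1}(\log K'-k/H)\ge\frac12H\log^2K'$. ∎

### B.2 Proof of Theorem 2

Take $z$ scalar, $Z=\rho^2$, $Py=v$, $\tau_1=0$ and $\delta=33/(Lc^2H^2)$. The constraint on $\delta$ holds because $LC\ge K_0$. We obtain
$$r=\frac{594}{LMc^2H^2},\qquad\varsigma=1188\cdot10^3\,\sigma_\star.$$
Set $f=F$, $\pi^\star=0$ and $\hat\pi(x)=(Lq+\varepsilon)\mathbf e$. Assumption 2.1 holds by Lemma B.1.

**Lemma B.3.** *For any noise process and any $T\ge N+6H$, the choice $\varepsilon=3Hr\rho^{T-2-t_0}$ gives*
$$\mathsf J_{\rm traj}\ge r^2/4,\qquad\mathsf J_{\rm demo}\lesssim Tr^2\big(H^2e^{-2(T-N)/H}+p\big).$$

*Proof.* Note that $t_0+2\le N+6H\le T$. Suppose the rollout of $\hat\pi$ does not exit. Its coordinates $v,z,q$ are nonnegative by induction. By (F3), from time $t_0$ onward,
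$$v^+=\rho v+cLq+c\varepsilon,\qquad z^+=\rho^2z+\delta v,\qquad q^+=cz.$$
Define
$$V=v+\frac{Lc^2H}{11}z+Lc\rho\,q.$$
We have $\rho^{-1}-\rho\le3/H$, $\rho^{-1}-\rho^2\le4/H$ and $4/11\le\rho$. Comparing the coefficients of $v,z,q$ therefore gives $V^+\ge V/\rho$. Since $V_{t_0}\ge c\varepsilon$, it follows that $V_{T-2}\ge3Hr$.

On the other hand, $cLq_t\le|s^1_{t+1}|\le r/2$ for $t<T$, and $cz_{T-2}=q_{T-1}$. Hence
$$V_{T-2}\le\frac r2+\frac{Hr}{22}+\frac r2<3Hr,$$
a contradiction. So the rollout exits, and (F1) gives the first claim.

On noised trajectories, (F2) bounds the root mean square of $g_r(y_t)$ by $2r\sqrt p$. By Minkowski's inequality,
$$(\mathbb E|Lq_t|^2)^{1/2}\le4Lc\delta Hr\sqrt p\le132r\sqrt p.$$
On clean trajectories $q_t=0$. Since $\varepsilon\le3e^6Hre^{-(T-N)/H}$, the second claim follows. ∎

**Part (i).** Take $N=\lceil H\rceil$ and combine Lemmas B.2 and B.3.

**Part (ii), lower bounds.** Take $K'$ and $N$ as in Lemma B.2. Let $\Lambda=dH\log^2K'$ and $T=N+\lceil H\Lambda\rceil$. Then $N+6H\le T\le2\Lambda^2$ and $H^2e^{-2\Lambda}\le e^{-\Lambda}$. The two lemmas give
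$$\mathsf{Amp}\gtrsim\Lambda^{-4}\exp(\Lambda/2-dH).$$
Here $dH=\Lambda/\log^2K'$, and $K'$ is a universal multiple of $\sigma/\sigma_\star$. This gives the stated lower bound for $K_0$ large enough. It also gives the lower half of the asymptotic formula.

**Part (ii), upper bounds.** Independence gives
$$\mathbb P(Q_t)\ge\exp\Big(-d\sum_{k\ge1}\Big(\log\frac\sigma{\sigma_0}-\frac k{4H}\Big)_+\Big)\ge\exp\Big(-2dH\log^2\frac\sigma{\sigma_0}\Big).$$
Given $Q_t$, each $w_i$ with $i<t$ is uniform on a ball of radius at least $\sigma_0$. Hence
$$\kappa\ge\tfrac13\sigma_0^2\exp\big(-2dH\log^2(\sigma/\sigma_0)\big).$$
Theorem 1 gives the stated upper bound for $K_0$ large enough.

For the asymptotic constant, fix $\beta\in(0,1)$. Replace the envelope in $Q_t$ by $ae^{\beta(t-j)/H}$, with $a>0$ to be chosen. Under this envelope, EISS gives
$$|x_j(w)-x_j(0)|\le C'ae^{\beta(t-j)/H},$$
where $C'\ge1$ depends only on $C,H,\beta$. Lemma A.1 then bounds the change in $G_{t,t-k}$ by $33LMC^2C'a\,ke^{-(1-\beta)k/H}$. Choose $a$, independently of $\sigma$, so that these bounds sum to at most $\frac14$.

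With this estimate in place of Lemma A.2, the proof of Proposition 3.2 applies unchanged. For $\sigma\ge a$, the new quiet energy is at least
$$\tfrac13a^2\exp\Big(-\frac{dH}{2\beta}\log^2\frac\sigma a\Big).$$
Proposition 3.1 gives $\limsup_{\sigma\to\infty}\log\mathsf{Amp}/\log^2\sigma\le dH/(2\beta)$. Let $\beta\uparrow1$. ∎

### B.3 Proof of Theorem 3

**The closed loop.** Take $\delta=256/(Lc^2H)$, which is allowed because $LC\ge K_0$. Then
$$r=\frac{4608}{LMc^2H},\qquad\varsigma=9216\cdot10^3H\sigma_\star.$$
Let $N=\lceil H\log(\sigma/\varsigma)\rceil$ and $m=\lceil H\rceil\le N$. Take $z\in\mathbb R^m$, with
$$(Zz)^1=0,\qquad(Zz)^k=\rho^2z^{k-1}\ \ (k\ge2),\qquad(Py)^k=\langle\mathbf e,s^k\rangle.$$

Suppose $g_r(y_j)=y_j$ for $t+1\le j\le t+m$. Since $s^k_{t+k}=c\rho^{k-1}w_t$,
$$q_{t+m+2}=c^2\delta\langle\mathbf e,w_t\rangle\sum_{k=1}^m\rho^{k-1+2(m-k)}.$$
Each summand is at least $e^{-2}\ge1/8$. Therefore
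$$\tfrac L2|q_{t+m+2}|\ge16|\langle\mathbf e,w_t\rangle|.\tag{B.1}$$
From our initial states, we also have $|q_t|\le4c\delta Hr\le1$ under any inputs.

Put $t_j=t_0+j(m+2)$ and $I=\max\{j:t_j<T\}$. Since $t_0+1\le H\log K\le T/2$ and $m+2\le4H$, we have $I\ge T/(8H)-1$. Set $\varepsilon=16r4^{-I}$.

**The family.** Let $\tau_1$ be uniform on $2n$ values $\tau^{(i)}$, chosen so that the points $\rho^{t-1}\tau^{(i)}$ with $t\le T$ are all distinct. Members are indexed by $a\in[-1,1]^I$ and $b\in[-1,1]^{2n}$. Using fixed disjoint bumps at these points, construct smooth $\alpha_a,\beta_b:\mathbb R\to[-1,1]$ with
$$\alpha_a(\rho^{t-1}\tau^{(i)})=\sum_{j=1}^Ia_j\mathbf 1\{t=t_j\},\qquad\beta_b(\rho^{t-1}\tau^{(i)})=b_i\mathbf 1\{t=t_0\}.$$
Let $\operatorname{sat}$ be smooth, bounded, $1$-Lipschitz and equal to the identity on $[-1,1]$. Define
$$\pi^\star_{a,b}(x)=\big(\tfrac L2\alpha_a(\tau)\operatorname{sat}(q)+\varepsilon\beta_b(\tau)\big)\mathbf e,\qquad f_{a,b}(x,u)=F(x,u-\pi^\star_{a,b}(x)).$$

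First choose $\operatorname{sat}$ with a sufficiently small second derivative. Then dilate the $\tau^{(i)}$ and the bumps by a common large factor, making the first two derivatives of $\alpha_a$ and $\beta_b$ uniformly small. Each expert is then $L$-Lipschitz and $(M/C)$-smooth. The input enters $F$ through a constant matrix of norm at most $C$, so $f_{a,b}$ is $2M$-smooth. Every member has the same closed loop $F$.

**Part (i).** Draw all $a_j$ and $b_i$ independently and uniformly from $[-1,1]$. Training states do not depend on them.

Let $\mathcal E$ be the event that the test index $i$ is absent from training and that $|y_t|\ge2r$ throughout every noised demonstration. Lemma B.2 gives $nTp\le\frac14$ for $K_0$ large enough, so $\mathbb P(\mathcal E)\ge\frac14$. On $\mathcal E$, all training states have $q=0$. The data are then independent of $a$ and $b_i$.

Condition on $\mathcal E$, the data, the test index, and the learner's randomness in both training and deployment. Let $W_j$ be the first coordinate of $u_{t_j}-\pi^\star_{a,b}(x_{t_j})$ in deployment. Then
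$$W_0=\langle\mathbf e,u_{t_0}\rangle-\varepsilon b_i,\qquad W_j=\langle\mathbf e,u_{t_j}\rangle-\tfrac L2q_{t_j}a_j\quad(j\ge1).$$
The action $u_{t_0}$ is fixed by the conditioning. For $j\ge1$, the states through time $t_j$ and the action $u_{t_j}$ are determined by $b_i,a_1,\dots,a_{j-1}$.

For $U$ uniform on $[-1,1]$ and real $\mu$ and $\nu\neq0$, we have $\mathbb E|\mu-\nu U|^{-1/2}\le2|\nu|^{-1/2}$. Let $S_j$ be the event of no exit through time $t_j$. By (F3) and (B.1),
$$\mathbb E|W_0|^{-1/2}\le2\varepsilon^{-1/2},\qquad\mathbb E\big[|W_j|^{-1/2}\mathbf 1_{S_j}\big]\le\tfrac12\,\mathbb E\big[|W_{j-1}|^{-1/2}\mathbf 1_{S_{j-1}}\big].$$
If there is no exit through $T$, then $S_I$ holds and $|W_I|\le|s^1_{t_I+1}|\le r$. By Markov's inequality, this has probability at most $2^{1-I}\sqrt{r/\varepsilon}=\frac12$.

By (F1), the average trajectory error over the family is at least $r^2/32\ge(LMC^2H)^{-2}$. Some member therefore has at least this error.

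**Part (ii).** At a noise level at most $\sigma_0$, we have $|(v_t,s_t)|\le4cH\sigma_0\le r/2$ for all $t$. By (F3) and (B.1), $q_{t_j}\ne0$ almost surely for $1\le j\le I$. The labels of one demonstration thus determine $a$.

Return $\pi^\star_{a,0}$. Along any rollout, its residual vanishes except at time $t_0$, where it has norm at most $\varepsilon$. By (A.3) and $LCHr\lesssim1$,
$$\mathsf J_{\rm traj}\le14L^2C^2H^2\varepsilon^2\lesssim16^{-I}\lesssim2^{-T/(2H)}.\qquad∎$$

### B.4 Proof of Theorem 4

**Degenerate laws.** Normalize $h$ so that $v=\nabla h(0)$ is a unit vector, and put $h_\sigma(x)=10\sigma\,h(x/(10\sigma))$. Take $x_1=0\in\mathbb R^d$ and
$$f(x,u)=10u,\qquad\pi^\star=0,\qquad\hat\pi(x)=\big(\tfrac15\chi(|x|/4)h_\sigma(x)+\varepsilon\big)v.$$
On the ball of radius $8$, the difference $h_\sigma(x)-\langle v,x\rangle$ has $C^{1,1}$ norm $O(1/\sigma)$. By the bounds on $g_4$, the policy $\hat\pi$ has Lipschitz constant at most $\frac45+o(1)$ and smoothness constant at most $\frac9{10}+o(1)$. So Assumption 2.1 holds for large $\sigma$.

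For large $\sigma$, the ball of radius $8$ also lies in $10\sigma U$. The first term of $\hat\pi$ then vanishes on all demonstrations, and $\mathsf J_{\rm demo}=T\varepsilon^2$.

The rollout has the form $\hat x_t=\xi_tv$. For large $\sigma$, it satisfies $\xi_{t+1}\ge\frac32\xi_t+10\varepsilon$ whenever $0\le\xi_t\le1$. Taking $T\ge2$ and $\varepsilon=(2/3)^T$ gives $\mathsf J_{\rm traj}\ge1$, while $\mathsf J_{\rm demo}=T(4/9)^T$.

**Nondegenerate laws.** Here $0\in S$. Fix $\sigma$, and choose $k_0\ge1$ with $\sum_{k>k_0}2LC\rho^{k-1}\le\frac14$. Let $\mathcal H$ be the set of functions $h:\mathbb R^d\to\mathbb R$ that are $2LC\sigma$-Lipschitz and $33LMC^3k_0\sigma^2$-smooth, with $|\nabla h(0)|\ge\sigma/(4k_0)$. We claim that
$$\mu:=\inf_{h\in\mathcal H}\mathbb E\min\{1,|h(\zeta_1)|\}>0.$$
Otherwise, take a sequence $h_n$ whose expectations tend to zero. The values $h_n(0)$ are bounded, since otherwise a subsequence of $|h_n|$ would diverge pointwise. Arzelà–Ascoli gives a subsequence converging locally in $C^1$ to some $h\in\mathcal H$. This limit vanishes almost surely, and hence on $S\ni0$. That contradicts nondegeneracy.

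Next, let
$$p_0=\mathbb P\Big[2LC\sigma\sum_{j\ge1}\rho^{j-1}|\zeta_j|\le\mu/2\Big].$$
By Markov's inequality, a sufficiently late tail contributes at most $\mu/4$ with probability at least $\frac12$. Since $0\in S$, the finitely many earlier terms contribute at most $\mu/4$ with positive probability. Independence gives $p_0>0$.

Now suppose $\|G(0)\|_{\rm op}>\frac12$ at some initial state. By (A.2) and (A.4), there are $t\le T$, $k\le k_0$ and a unit vector $u$ with $|G_{t,t-k}(0)^\top u|\ge1/(4k_0)$. Define $h(\zeta)=\langle u,\Phi_t(w)\rangle$, where $w_{t-k}=\sigma\zeta$ and all other inputs are zero. EISS and Lemma A.1 show that $h\in\mathcal H$.

Restoring the other noise inputs changes this value by at most
$$2LC\sigma\sum_{1\le j<t,\ j\ne k}\rho^{j-1}|\zeta_{t-j}|.$$
This bound is independent of $\zeta_{t-k}$ and is at most $\mu/2$ with probability at least $p_0$. Therefore $\mathbb E|\Phi_t(w)|\ge p_0\mu/2$.

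Proposition 3.1 now applies with $\gamma=(p_0\mu/2)^2$. This constant does not depend on the instance or on $T$, so $\mathsf{Amp}<\infty$. ∎

## C Proofs and Additional Details for Section 5

**Proof of Theorem 5.** The noise in Practice 1 is isotropic. Let $i\ge0$ be the least integer with $2^{-i}\sigma\le\sigma_0$. Then
$$2^{-i}\sigma\ge\min\{\sigma,\sigma_0/2\},\qquad i+2\lesssim\log(2+\sigma/\sigma_\star).$$
On $\{Y=i\}$, every $Q_t$ holds. Hence
$$\kappa\ge\frac{(2^{-i}\sigma)^2}{3(i+1)(i+2)},$$
and Theorem 1 gives the upper bound.

For the lower bound, fix $\nu$ with $\mathbb P[\zeta_1=0]<\nu<1$. Choose $a>0$ with $\mathbb P[|\zeta_1|<a]\le\nu$. For large $\sigma$, use the system of Section B.2 with
$$N=\Big\lfloor H\log\frac{a\sigma}{\varsigma\sqrt H}\Big\rfloor,\qquad T=N+\lceil6H+HN\log(1/\nu)\rceil.$$
The event defining $p$ forces $|\zeta_{t-k}|<a$ for every $1\le k\le N$, so $p\le\nu^N$. Lemma B.3 gives
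$$\mathsf{Amp}\gtrsim\frac{\nu^{-N}}{T^2H^2}.$$
With the other parameters fixed, $N=H\log\sigma+O(1)$ and $T=O(\log\sigma)$. The limit inferior is therefore at least $H\log(1/\nu)$. Let $\nu\downarrow\mathbb P[\zeta_1=0]$. ∎
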